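# Constraints in Expectation Buy Clairvoyance in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In constrained combinatorial bandits, anytime cumulative constraints are imposed in expectation. We ask what this expectation is worth. We compare an online agent, who does not know the context distribution, with a prophet, who sees the whole future but must satisfy the same constraints on every sample path. For one budget, a parameter-free rule earns *exactly* the prophet's expected reward, for every distribution and every horizon. For several constraints, it earns at least as much with zero violation, provided each round admits a feasible selection and no exchange of two arms raises two costs at once. This covers fairness quotas and per-arm budgets. The condition is also necessary: for every cost matrix that fails it, the optimal worst-case loss against the prophet is $\Theta(\sqrt T)$. The main tool is an extension of Kac's formula for the maximum of a random walk to submodular functions on a lattice. When rewards and costs are unknown analytic neural networks and the selected arms share one noise term per round, the loss is bounded independently of the horizon.**

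## I. Introduction

A crowdsourcing platform assigns each task to $M$ of its $N$ workers. It must stay within an energy budget, or give every worker a minimum share of the tasks, and it must do so at all times. Wang, Bian, Liu and Shao [1] model this as a combinatorial contextual bandit with *anytime cumulative constraints*. Their algorithm, Neural-PD, has a regret bound of order $\sqrt T$ times an effective dimension, and zero violation after a burn-in period.

The constraints of [1] cover every prefix of the horizon, but they hold only in expectation. The agent may therefore overspend on one sample path and save on another. An agent who knew the context distribution could exploit this with a stationary rule. An agent who does not know it must make the sample paths balance under every possible distribution, and it is unclear how much freedom remains.

We measure this freedom against knowledge of the future: *can an online agent who is constrained in expectation earn as much as a prophet who is constrained on every sample path?* Without the expectation, the answer is no. Even with one budget and a known distribution, the loss can be $\Omega(\sqrt T)$ [2]. With the expectation, existing worst-case guarantees still allow a loss of order $\sqrt T$. We show that the loss is either zero or of order $\sqrt T$, and that the signs in the cost matrix decide which. Our contributions are as follows:

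- **Exact Identity.** For one budget, a re-solving rule that we call *Replay* has the same expected reward as the prophet at every horizon (Theorem 2).
- **Complete Characterization.** Replay earns at least as much as the prophet whenever the constraints are *substitutable* (Theorem 1). For every other fixed cost matrix, all feasible policies lose $\Omega(\sqrt T)$ in the worst case, and Replay attains this order (Theorem 3).
- **A Lattice Inequality.** We extend Kac's formula, as an inequality, from random walks to chains of submodular minimization problems (Lemma 3).
- **Neural Bandits.** Under the feedback equations of [1] and with analytic networks, learning adds only a constant to the loss (Theorem 4).

**Main Notations.** We write $[y]^+=\max\{y,0\}$. Vector inequalities are coordinatewise. A function $f$ on a lattice is submodular if $f(y\wedge y')+f(y\vee y')\le f(y)+f(y')$. On a box, $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

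## II. Related Works

Table I summarizes the comparison.

**TABLE I. Loss against the sample-path prophet, as a function of $T$.**

| Work | Agent's constraint | Rewards | Loss | Violation |
|---|---|---|---|---|
| [1], [3] | expectation, anytime | learned | $\widetilde O(\sqrt T)$ | zero after burn-in |
| [4] | expectation, final round | learned | $O(\log T)$ if nondegenerate | $\widetilde O(\sqrt T)$ |
| [2], [5] | sample path, anytime | observed | $\widetilde\Theta(\sqrt T)$ in the worst case | zero |
| Theorem 1 (substitutable) | expectation, anytime | observed | $\le 0$ | zero |
| Theorem 3 (all other matrices) | expectation, anytime | observed | $\Theta(\sqrt T)$ | zero |
| Theorem 4 (shared noise) | expectation, anytime | learned | $O(1)$ | zero after burn-in |

**Anytime Cumulative Constraints.** Works [1], [3], [4] compete with a fluid benchmark, which bounds the prophet's expected reward from above. Ao et al. [2] and Chen et al. [5] compete with the prophet directly, but hold the agent to the sample-path constraints as well. Ao et al. also consider the hindsight problem that constrains only the final round, and note that its value is larger. We give an exact relation between the fractional versions of these two hindsight problems.

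**Re-solving and Exchangeability.** The Replay rule is not new. It is the tentative allocation step of Kesselheim et al. [6], without their feasibility check, and Lemma 1 is their symmetry argument. The same symmetry underlies replica–surrogate matching [7]. Our contribution is the comparison with the prophet.

**Random Walks and Submodularity.** Kac's formula [8], [9] has well-known links to one-dimensional isotonic regression [10], [11], and Theorem 2 uses the same link. Bach [12] gives algorithms for submodular minimization under order constraints. We know of no earlier lattice version of Kac's formula. The first step of our proof is a monotonicity argument in the style of Topkis [13]. The sign condition in Definition 2 appears in economics as the description of ordinary substitutes [14].

## III. System Model & Problem Formulation

**Combinatorial Selection.** In round $t$ the agent selects a super arm, that is, a set of $M$ out of $N>M$ arms. Its indicator vector is $X(t)$. The possible means of $X(t)$ form the polytope
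$$\mathcal X=\Big\{x\in[0,1]^N:\sum\nolimits_j x_j=M\Big\}.$$

**Rewards & Costs.** A round is a triple $z_t=(r_t,\mathbf U_t,B_t)$. Here $r_t\in[0,1]^N$ lists the rewards, the columns of $\mathbf U_t\in[-1,1]^{K\times N}$ list the $K$ costs of each arm, and $B_t\in\mathbb R^K$ is an integrable budget. The *net spending* of $x\in\mathcal X$ is $a_t(x)=\mathbf U_tx-B_t$.

The rounds are i.i.d. from an unknown distribution. The agent sees $z_t$ before selecting, except in Theorem 4, which treats bandit feedback. As in [1], the agent's constraint is
$$\mathbb E\Big[\sum\nolimits_{t\le\tau}a_t(X(t))\Big]\le0\qquad\text{for all }\tau\le T.\tag{1}$$
The violation $\mathcal V(\tau)$ is the positive part of the left side. A single budget has $K=1$. Fairness quotas have $\mathbf U_t=-\mathbf I$ and $B_t=-b$, where $b\in[0,1]^N$ and $\sum_jb_j\le M$.

**Assumption 1** (Fallback). Every round has some $x\in\mathcal X$ with $a_t(x)\le0$.

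This assumption makes the prophet's problem feasible. Fairness quotas satisfy it automatically.

**Definition 1** (Hindsight Problems). With $x_1,\dots,x_n$ ranging over $\mathcal X$, let
$$A_n=\max\Big\{\sum_{t\le n}r_t^\top x_t:\ \sum_{t\le m}a_t(x_t)\le0\ \text{ for all }m\le n\Big\},$$
$$H_n=\max\Big\{\sum_{t\le n}r_t^\top x_t:\ \sum_{t\le n}a_t(x_t)\le0\Big\}.$$

The anytime value $A_n$ is the reward of the *prophet*, and $H_n$ is its horizon-dependent counterpart. The prophet may select fractionally and may use a different plan for each horizon. The agent's *shortfall* is
$$\mathcal S(\tau)=\mathbb E[A_\tau]-\mathbb E\Big[\sum\nolimits_{t\le\tau}r_t^\top X(t)\Big].$$

**Overdrafts.** When $K=1$ we can drop Assumption 1. Put $\underline a_t=\min_{x\in\mathcal X}a_t(x)$. In the constraints of $A_n$ and $H_n$, replace the right side $0$ by the smallest feasible overdraft, respectively
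$$D_n=\max_{0\le m\le n}\sum_{t\le m}\underline a_t\qquad\text{and}\qquad D_n'=\Big[\sum_{t\le n}\underline a_t\Big]^+.$$
Both vanish under Assumption 1.

**Definition 2** (Substitutable Constraints). A cost matrix with columns $u_1,\dots,u_N$ is *substitutable* if, for all arms $i$ and $j$, the vector $u_i-u_j$ has at most one positive entry.

Exchanging $i$ and $j$ shows that $u_i-u_j$ then also has at most one negative entry. Each of the following is substitutable:

- a single budget;
- fairness quotas on arms, or on disjoint groups of arms;
- separate budgets for arms or disjoint groups, with nonnegative costs.

Two budgets are not substitutable if some arm is dearer than another in both. Neither is one budget with unequal costs combined with quotas on all arms.

## IV. Algorithm Design

### A. Lagrangian Form of the Hindsight Problems

For a price vector $\zeta\ge0$, define the MaxWeight value
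$$g_t(\zeta)=\max_{x\in\mathcal X}\big[r_t^\top x-\zeta^\top a_t(x)\big].$$
Under Assumption 1, linear programming duality gives
$$H_n=\min_{\zeta\ge0}\sum_{t\le n}g_t(\zeta),\qquad A_n=\min_{\zeta_1\ge\dots\ge\zeta_n\ge0}\ \sum_{t\le n}g_t(\zeta_t).\tag{2}$$
Here $\zeta_t$ is the sum of the multipliers of the prefixes that contain $t$. The prophet thus uses a falling sequence of prices, while the horizon-dependent problem uses one price.

### B. The Replay Algorithm

> **Algorithm 1: Replay**
>
> **for** $t=1,2,\dots$ **do**
>
> 1. **Observation:** Obtain $z_t$.
> 2. **Re-solving:** Compute the optimal solution $(x^t_1,\dots,x^t_t)$ of the problem $H_t$ that has the least Euclidean norm.
> 3. **Selection:** Draw a super arm $X(t)$ with mean $x^t_t$.
>
> **end for**

Replay has no tuning parameter. It uses neither the horizon nor any record of what it has actually spent.

**Lemma 1** (Symmetry). *Under Assumption 1, Replay satisfies*
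$$\mathbb E[r_t^\top X(t)]=\mathbb E[H_t]/t\qquad\text{and}\qquad\mathbb E[a_t(X(t))]\le0.$$
*For $K=1$ without Assumption 1, the same holds with $\mathbb E[D_t']/t$ in place of $0$.*

*Proof.* The least-norm optimal solution is unique, so permuting the rounds permutes its components. Hence the pairs $(z_m,x^t_m)$, $m\le t$, all have the same law. Each carries a fraction $1/t$ of the expected objective and of the expected total net spending. ∎

## V. Theoretical Analysis

By Lemma 1, we must compare $\mathbb E[A_\tau]$ with $\sum_{t\le\tau}\mathbb E[H_t]/t$. The model for this comparison is Kac's formula [8], [9]. If $W_0=0,W_1,\dots,W_n$ are the partial sums of $n$ real numbers taken in uniformly random order, then
$$\mathbb E\Big[\max_{0\le m\le n}W_m\Big]=\sum_{m=1}^n\frac{\mathbb E\big[[W_m]^+\big]}{m}.\tag{3}$$
The next two lemmas carry it over to several constraints.

**Lemma 2** (Submodular Prices). *If $\mathbf U_t$ is substitutable, then $g_t$ is submodular.*

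*Proof.* Drop the index $t$. As $\beta\to\infty$, $g$ is the pointwise limit of
$$g^\beta(\zeta)=\zeta^\top B+\frac1\beta\log\sum_{|S|=M}\prod_{j\in S}\omega_j,\qquad \omega_j=e^{\beta(r_j-\zeta^\top u_j)}.$$
The Hessian of $g^\beta$ is $\beta\,\mathbf U\mathbf C\mathbf U^\top$. Here $\mathbf C$ is the covariance matrix of the indicator vector of a set $S$ drawn with probability proportional to $\prod_{j\in S}\omega_j$.

For $i\ne j$, the entry $C_{ij}$ is a positive multiple of $e_{M-2}e_M-e_{M-1}^2$, where $e_m$ is the $m$th elementary symmetric polynomial of the other $N-2$ weights. Newton's inequalities give $C_{ij}\le0$. The rows of $\mathbf C$ sum to zero, so
$$\mathbf U\mathbf C\mathbf U^\top=\sum_{i<j}(-C_{ij})(u_i-u_j)(u_i-u_j)^\top.$$
By Definition 2, the off-diagonal entries of this matrix are nonpositive. Thus $g^\beta$ is submodular, and so is its limit. ∎

**Lemma 3** (Kac's Formula on a Lattice). *Let $f_1,\dots,f_n$ be submodular functions on a finite lattice, or continuous submodular functions on a compact box. Extend them periodically by $f_{t+n}=f_t$, and put*
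$$\Phi(i,m)=\min_{y_i\ge\dots\ge y_m}\sum_{t=i}^mf_t(y_t),\qquad\Phi(i,i-1)=0.$$
*Then*
$$\sum_{i=1}^n\Phi(i,i+n-1)\ \le\ \sum_{i=1}^n\Phi(i,i+n-2)+\min_y\sum_{t=1}^nf_t(y).\tag{4}$$

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Write $\hat0$ and $\hat1$ for the least and greatest elements.

*Step 1: the optimal short chains are ordered.* For $i\in\mathbb Z$, let $\mathcal C_i$ be the set of nonincreasing sequences $(y_t)_{t\in\mathbb Z}$ with $y_t=\hat1$ for $t<i$ and $y_t=\hat0$ for $t>i+n-2$. Let
$$F_i(y)=\sum_{t=i}^{i+n-2}f_t(y_t).$$
The minimizers of $F_i$ on $\mathcal C_i$ form a compact sublattice, so there is a greatest one, $y^i$. By periodicity, $y^{i+n}_{t+n}=y^i_t$.

We have $y^i\wedge y^{i+1}\in\mathcal C_i$ and $y^i\vee y^{i+1}\in\mathcal C_{i+1}$. Moreover,
$$F_i(y^i\wedge y^{i+1})+F_{i+1}(y^i\vee y^{i+1})\le F_i(y^i)+F_{i+1}(y^{i+1}).$$
Indeed, the terms with $t=i$ and $t=i+n-1$ agree on the two sides, and submodularity handles the others. Hence $y^i\vee y^{i+1}$ minimizes $F_{i+1}$. Since $y^{i+1}$ is the greatest minimizer, $y^i\le y^{i+1}$.

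*Step 2: insert the common minimizer.* Let $y^*$ minimize $\sum_{t=1}^nf_t$, and set
$$w^i_t=(y^i_t\vee y^*)\wedge y^{i+1}_t.$$
This sequence is nonincreasing in $t$, so it is feasible for $\Phi(i,i+n-1)$. By Step 1, the join of $y^i_t\vee y^*$ and $y^{i+1}_t$ is $y^{i+1}_t\vee y^*$. Submodularity therefore gives
$$f_t(w^i_t)\le f_t(y^{i+1}_t)+f_t(y^i_t\vee y^*)-f_t(y^{i+1}_t\vee y^*).$$
Fix $t$ and sum over $i=t-n+1,\dots,t$. The last two terms telescope. Since $y_t^{t-n+1}=\hat0$ and $y_t^{t+1}=\hat1$, we obtain
$$\sum_{i=t-n+1}^{t}f_t(w^i_t)\le\sum_{i=t-n+2}^{t}f_t(y^i_t)+f_t(y^*).$$
Now sum over $t=1,\dots,n$ and use periodicity to regroup by $i$. The left side becomes $\sum_{i=1}^n\sum_{t=i}^{i+n-1}f_t(w^i_t)$, which is at least the left side of (4). The right side becomes the right side of (4). ∎

On the lattice $\{0,1\}$ with $f_t(y)=-(W_t-W_{t-1})y$, averaging (4) over orders and summing over lengths gives one direction of (3).

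### A. Main Theorems

**Theorem 1** (Replay Matches the Prophet). *Suppose that Assumption 1 holds and that $\mathbf U_t$ is almost surely substitutable. Then, for every distribution and every $\tau$, Replay satisfies*
$$\mathcal V(\tau)=0\qquad\text{and}\qquad\mathcal S(\tau)\le\mathcal S(\tau-1)\le0.$$

*Proof.* Lemma 1 gives $\mathcal V(\tau)=0$.

Fix $z_1,\dots,z_n$. Choose $\Lambda$ so large that the minima in (2) are attained with all prices in $[0,\Lambda]^K$, for every ordered subset of these rounds. By Lemma 2, we may apply Lemma 3 to $g_1,\dots,g_n$ on this box.

Each $\Phi$ in (4) is then the prophet's reward on a cyclic window of $n$ or $n-1$ rounds, and the last term is $H_n$. Taking expectations and using exchangeability,
$$\mathbb E[A_n]-\mathbb E[A_{n-1}]\le\mathbb E[H_n]/n.\tag{5}$$
By Lemma 1, the right side is Replay's expected reward in round $n$. Finally, $\mathcal S(0)=0$. ∎

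**Remark 1** (Generality). No Slater condition or nondegeneracy is needed. The proof uses only exchangeability, so the theorem also holds for an adversarial set of rounds presented in random order.

**Theorem 2** (Exact Identity for One Budget). *Let $K=1$, with or without Assumption 1. For every distribution and every $\tau$,*
$$\mathbb E[A_\tau]=\sum_{t=1}^\tau\frac{\mathbb E[H_t]}t.\tag{6}$$
*Hence Replay has $\mathcal S(\tau)=0$. Its violation is at most the prophet's expected overdraft $\mathbb E[D_\tau]$. Under Slater's condition $\mathbb E[\underline a_1]\le-\delta<0$, this is at most $\operatorname{Var}(\underline a_1)/(2\delta)$.*

*Proof.* Condition on the multiset $\{z_1,\dots,z_\tau\}$, so that only the order is random. Let $H_n^\Lambda$ and $A_n^\Lambda$ be the minima in (2) with all prices restricted to $[0,\Lambda]$. Let $-W_m(\zeta)$ be the right derivative of the convex function $\sum_{t\le m}g_t$. Since $W_n(\zeta)$ is nonincreasing in $\zeta$,
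$$H_n^\Lambda=\sum_{t\le n}g_t(0)-\int_0^\Lambda[W_n(\zeta)]^+\,d\zeta.$$
For a falling sequence of prices, the set $\{t:\zeta_t>\zeta\}$ is a prefix for every $\zeta$. Therefore
$$A_\tau^\Lambda\ge\sum_{t\le\tau}g_t(0)-\int_0^\Lambda\max_{0\le m\le\tau}W_m(\zeta)\,d\zeta.$$
Applying (3) at each $\zeta$ gives $\mathbb E[A_\tau^\Lambda]\ge\sum_{t\le\tau}\mathbb E[H_t^\Lambda]/t$. Every function of one variable is submodular, so Lemma 3 gives the reverse inequality, as in (5).

By duality, $A_n^\Lambda$ and $H_n^\Lambda$ are the values of the hindsight problems in which overdraft is allowed at price $\Lambda$. These are linear programs, and there are finitely many orders. So, for all large $\Lambda$,
$$A_\tau^\Lambda=A_\tau-\Lambda D_\tau\qquad\text{and}\qquad H_t^\Lambda=H_t-\Lambda D_t'.$$
Comparing the constant terms proves (6). Comparing the coefficients of $\Lambda$ gives $\sum_{t\le\tau}\mathbb E[D_t']/t=\mathbb E[D_\tau]$.

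Now remove the conditioning and apply Lemma 1. The last claim is Kingman's bound [15]: a random walk with step mean $\mu<0$ and step variance $v$ has expected supremum at most $v/(2|\mu|)$. ∎

**Theorem 3** (Substitutability Is Necessary). *Fix $M$ and a matrix $\mathbf U$ that is not substitutable. Consider the distributions with $\mathbf U_t=\mathbf U$ and $B_t\in[-M,M]^K$ that satisfy Assumption 1. There are constants $c,C>0$ such that, for all large $T$:*

1. *Every policy that satisfies (1) under all these distributions has $\max_{\tau\le T}\mathcal S(\tau)\ge c\sqrt T$ under one of them. The policy may know $T$.*
2. *Under all these distributions, Replay satisfies (1) and has $\max_{\tau\le T}\mathcal S(\tau)\le C\sqrt T$.*

*Proof of part 1.* The idea is that the agent must decline some good rounds early, in case one resource turns out to be scarce. To match the prophet at a medium horizon, it must then make up the loss on worse rounds. At a long horizon, this wastes the other resource.

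Let $L\ge2$ be a large absolute integer with $e^{-L/5}\le L^{-2}$, to be fixed at the end. Put
$$n=\lfloor T/L^3\rfloor,\qquad\lambda=n^{-1/2},\qquad\kappa=1/L,\qquad\gamma=\lambda/L^2,$$
and take $T$ so large that $n\ge L^4$.

*Step 1: two kinds of rounds.* After relabeling the costs, there are arms $i,j$ such that $v=u_i-u_j$ has $v_1,v_2>0$. Choose a set $G$ of $M-1$ other arms, and let $S_0=G\cup\{j\}$ and $S_1=G\cup\{i\}$. Put
$$\Gamma=\frac{2M}{\min\{v_1,v_2\}},\qquad\epsilon=\frac1{4(1+\Gamma)}.$$
Rounds are of kind $+$ or $-$, and are defined as follows.

- Arms in $G$ have reward $1$, arm $j$ has reward $1/2$, and arms outside $G\cup\{i,j\}$ have reward $0$.
- Arm $i$ has reward $1/2+\epsilon(1+\kappa)$ in a $+$ round and $1/2+\epsilon$ in a $-$ round.
- For $k=1,2$, budget $k$ is the $k$th cost of $S_0$ plus $v_k\beta_k$. Here $(\beta_1,\beta_2)=(1-\gamma,0)$ in a $+$ round and $(0,1)$ in a $-$ round.
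- All other budgets equal $M$ and never bind.

The super arm $S_0$ is a fallback. From now on, measure rewards and costs relative to $S_0$, in units of $\epsilon$ and $v_k$ respectively. Then $S_1$ uses one unit of each of the two resources, and earns $1+\kappa$ in a $+$ round and $1$ in a $-$ round. Any super arm other than $S_0,S_1$ uses at least $-\Gamma$ units of each, and earns at most $(2\epsilon-1/2)/\epsilon=-2\Gamma$.

Let $n_\tau^+$ and $n_\tau^-$ count the two kinds of rounds up to $\tau$. Put
$$W_\tau=n_\tau^+-n_\tau^-,\qquad V_\tau=\max\{\gamma n_\tau^+,W_\tau\}.$$
A bar denotes the running maximum from time $0$, so that $\overline V_\tau=\max\{\gamma n_\tau^+,\overline W_\tau\}$.

*Step 2: the prophet.* Let the prophet give weight $y_t\in[0,1]$ to $S_1$ and the rest to $S_0$. The constraints become $\sum_{t\le m}y_t\le C_m$ for $m\le\tau$, where
$$C_m=\min\{(1-\gamma)n_m^+,\,n_m^-\}=n_m^+-V_m.$$
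The increments of $C_m$ lie in $[0,1]$.

Take a coordinatewise maximal feasible $y$ among those supported on $+$ rounds. After its last tight prefix $m\ge0$, it equals $1$ on every $+$ round. Its total is therefore $C_m+n_\tau^+-n_m^+\ge n_\tau^+-\overline V_\tau$.

Increase $y$ to a maximal feasible vector on all rounds. By the same argument, its total is $C_{m'}+\tau-m'\ge C_\tau$ for some $m'$. Hence
$$A_\tau\ge(1+\kappa)n_\tau^+-V_\tau-\kappa\overline V_\tau.$$

*Step 3: the agent.* Define two counters over the rounds up to $\tau$:

- $I_\tau$ is the number of $+$ rounds in which $S_1$ is not selected, plus $\Gamma$ times the number of rounds in which neither $S_0$ nor $S_1$ is selected.
- $J_\tau$ is the number of $-$ rounds in which $S_1$ is selected.

Both are nonnegative and nondecreasing. The agent uses at least $n_\tau^+-I_\tau+J_\tau$ units of each resource, and earns at most $(1+\kappa)(n_\tau^+-I_\tau)+J_\tau$. So (1) implies
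$$\mathbb E[I_\tau-J_\tau]\ge\max\{\gamma\,\mathbb E[n_\tau^+],\ \mathbb E[W_\tau]\}\ge0.\tag{7}$$

Suppose, for a contradiction, that the shortfall in our units is at most $\rho=\sqrt n/L^2$ for all $\tau\le T$ and all mixtures of the two kinds. Then Step 2 gives
$$(1+\kappa)\mathbb E[I_\tau]-\mathbb E[J_\tau]\le\mathbb E[V_\tau]+\kappa\,\mathbb E[\overline V_\tau]+\rho.\tag{8}$$

Let $\mathbb E_s$ denote expectation when a $+$ round has probability $e^{s\lambda}/(2\cosh s\lambda)$. Relative to $s=0$, the first $m$ rounds have density $e^{s\lambda W_m}/\cosh^m(s\lambda)$.

*Step 4: the short horizon $n$.* By (7),
$$\mathbb E_1[I_n]\ge n\tanh\lambda\ge\tfrac34\sqrt n.$$
Doob's inequality gives $\mathbb E_5[\overline V_n]\le\gamma n+5\sqrt n+2\sqrt n\le8\sqrt n$. By (7) and (8),
$$\kappa\,\mathbb E_5[I_n]\le2\,\mathbb E_5[\overline V_n]+\rho\le17\sqrt n.$$
Apply Hölder's inequality under $\mathbb E_0$ to
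$$I_ne^{\lambda W_n}=(I_ne^{-\lambda W_n})^{2/3}(I_ne^{5\lambda W_n})^{1/3}.$$
Since $\cosh^n(5\lambda)\le e^{25/2}$, this yields
$$(\mathbb E_1[I_n])^3\le e^{25/2}(\mathbb E_{-1}[I_n])^2\,\mathbb E_5[I_n].$$
Consequently, for an absolute constant $c_0>0$ that does not depend on $L$,
$$\mathbb E_{-1}[I_n]\ge c_0\sqrt{n/L}.\tag{9}$$

*Step 5: the long horizon $\tau=L^3n$.* From here on, $\mathbb E=\mathbb E_{-1}$. The process $e^{2\lambda W_m}$ is a martingale, so
$$\Pr(\overline W_\infty\ge x)\le e^{-2\lambda x}\qquad(x\ge0).$$
A $+$ round has probability at least $1/10$, so $\gamma\,\mathbb E[n_\tau^+]\ge L\sqrt n/10$. Also, $\gamma\,\mathbb E|n_\tau^+-\mathbb En_\tau^+|\le\gamma\sqrt\tau/2\le1/2$.

The left side of (8) equals $(1+\kappa)\mathbb E[I_\tau-J_\tau]+\kappa\,\mathbb E[J_\tau]$. Using (7) and $V_\tau\le\overline V_\tau$, we get
$$\kappa\,\mathbb E[J_\tau]\le2\,\mathbb E\big[[\overline W_\infty-\gamma n_\tau^+]^+\big]+\rho\le\sqrt n\,e^{-L/5}+1+\rho\le\frac{3\sqrt n}{L^2}.$$
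Since $J$ is nondecreasing, $\mathbb E[J_{Ln}]\le3\sqrt n/L$.

*Step 6: the medium horizon $\tau=Ln$.* Here $\gamma\tau=\sqrt n/L$. Since $\log\cosh\lambda\ge\lambda^2/3$ for $\lambda\le1$,
$$\mathbb E\big[[W_\tau]^+\big]\le\lambda^{-1}\mathbb E[e^{\lambda W_\tau}]=\sqrt n\,(\cosh\lambda)^{-\tau}\le\sqrt n\,e^{-L/3}\le\sqrt n/L.$$
Thus $\mathbb E[V_\tau]\le2\sqrt n/L$. The tail bound of Step 5 gives $\mathbb E[\overline V_\tau]\le\sqrt n/L+\sqrt n/2\le\sqrt n$. Now (8) and Step 5 give
$$\mathbb E[I_n]\le\mathbb E[I_{Ln}]\le7\sqrt n/L.$$
For $L>49/c_0^2$, this contradicts (9). So the shortfall exceeds $\epsilon\sqrt n/L^2\ge c\sqrt T$, in the original units, for some mixture and some $\tau\le T$. ∎

*Proof of part 2.* Feasibility follows from Lemma 1. The hyperplanes $\zeta^\top(u_i-u_j)=r_{t,i}-r_{t,j}$ cut the orthant into cells on which $\sum_{t\le n}g_t$ is affine. This function is bounded below, so it attains its minimum at a vertex of some cell.

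A vertex solves $K$ independent equations whose coefficient rows come from a fixed finite list and whose right sides lie in $[-1,1]$. It therefore lies in a box $Q$ that depends only on $\mathbf U$.

On $Q$, the functions $g_t$ are uniformly bounded and Lipschitz. The standard maximal inequality for bounded Lipschitz parametric classes [16, Ch. 19] gives
$$\mathbb E\sup_{\zeta\in Q}\Big|\sum_{t\le n}\big(g_t(\zeta)-\mathbb Eg_t(\zeta)\big)\Big|\le C'\sqrt n,$$
with $C'$ depending only on $\mathbf U$ and $M$. Put $g^*=\min_{\zeta\in Q}\mathbb Eg_1(\zeta)$. By (2), $\mathbb E[H_n]\ge ng^*-C'\sqrt n$ and $\mathbb E[A_\tau]\le\tau g^*$. Lemma 1 then gives $\mathcal S(\tau)\le2C'\sqrt\tau$. ∎

**Remark 2** (The Dichotomy). No policy satisfying (1) beats the prophet under a point mass. So, for a fixed cost matrix, the minimax value of $\max_{\tau\le T}\mathcal S(\tau)$ is exactly $0$ if the matrix is substitutable, and $\Theta(\sqrt T)$ otherwise. In particular, a budget alone has value $0$, and so do fairness quotas alone. The matrix that combines them has value $\Theta(\sqrt T)$ when the costs are unequal and the right sides may be random.

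We now turn to bandit feedback. In the model of [1], each selected arm $j$ returns
$$r(c(t),j)+\eta(t)\qquad\text{and}\qquad u(c(t),j)+\xi(t),$$
where $c(t)$ is the context and $r,u$ take values in $[0,1]$. The noise there is indexed by the round alone. We take this as written, so the arms selected together share it.

**Assumption 2** (Neural Model).

1. We have $M\ge2$, and the context $c(t)=(c_1(t),\dots,c_N(t))\in\mathbb R^{N\times d}$ has a density.
2. For a known real analytic function $\phi:\mathbb R^d\times\mathbb R^p\to\mathbb R$ and unknown parameters, $r(c,j)=\phi(c_j|\boldsymbol\theta_r)$ and $u(c,j)=\phi(c_j|\boldsymbol\theta_u)$.
3. The pairs $(\eta(t),\xi(t))$ are i.i.d. with mean zero and variances at most $1$. They are independent of the contexts and budgets, which are seen before selecting.

A multi-layer perceptron with $p$ weights and tanh or softplus activations is such a function $\phi$.

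**Theorem 4** (Constant Shortfall with Bandit Feedback). *Let Assumption 2 hold.*

1. *Suppose that the costs are known and satisfy the conditions of Theorem 1. Then some policy has $\mathcal V(\tau)=0$ and $\mathcal S(\tau)\le M(p+1)$ for all $\tau$.*
2. *Suppose that there is one unknown cost, with budgets $B(t)\in[0,b_{\max}]$ and a known Slater constant $\delta$. Let the prophet be constrained on the realized costs. Put*
$$\sigma=\frac{3M+b_{\max}}2,\qquad n_0=p+1+\Big\lceil\frac{M(p+1)}\delta+\frac{\sigma^2}{2\delta^2}\Big\rceil.$$
*Then some policy has $\mathcal S(\tau)\le Mn_0$ for all $\tau$, and $\mathcal V(\tau)=0$ for all $\tau\ge n_0$.*

*Proof.* In each of the first $p+1$ rounds, record the difference between the rewards of two selected arms. The noise cancels. We claim that, almost surely, every parameter that fits these differences gives the true function up to an additive constant. The argument is a dimension count of the kind used by Sontag [17].

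For $y=(y',y'')\in\mathbb R^{2d}$, let
$$h(y,\boldsymbol\theta)=\phi(y'|\boldsymbol\theta)-\phi(y''|\boldsymbol\theta)-\phi(y'|\boldsymbol\theta_r)+\phi(y''|\boldsymbol\theta_r).$$
Suppose that $h(\cdot,\boldsymbol\theta)\not\equiv0$ vanishes at $y_1,\dots,y_{p+1}$. By analyticity, for each $t$ some derivative $\partial_y^{\alpha_t}h$, possibly of order zero, vanishes at $(y_t,\boldsymbol\theta)$ and has a nonzero $y$-gradient there.

For fixed multi-indices $\alpha_t$, these conditions define a manifold of codimension $p+1$ in the variables $(y_1,\dots,y_{p+1},\boldsymbol\theta)$. Its dimension is $2d(p+1)-1$, so its projection to $(y_1,\dots,y_{p+1})$ is Lebesgue null. There are countably many multi-indices and finitely many choices of arms, so the claim follows. The same argument applies to the cost.

For part 1, use fallback selections in these $p+1$ rounds. Then start Replay with the fitted rewards. An additive constant does not change its decisions, because exactly $M$ arms are selected. By (5), the delay costs at most $M$ per round against the prophet. Theorem 1 completes this part.

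For part 2, select arbitrarily in the first $p+1$ rounds, and then select the $M$ cheapest arms until round $n_0$. The expected net spending up to $n_0$ is at most $-\sigma^2/(2\delta)$.

Let $\hat u_t$ be the fitted cost vector and $u_t$ the true mean cost vector. After round $t$, the agent knows the residual $e_t$, defined as the realized total cost minus $\hat u_t^\top X(t)$. From round $n_0+1$, run Replay with the fitted rewards, the costs $\hat u_t$ and the budget $B(t)-e_{t-1}$. The unknown additive constant cancels, so the net spending function given to Replay is
$$x\mapsto u_t^\top x+M\xi(t-1)-B(t).$$

These rounds are i.i.d. and have the same law as the prophet's rounds, which contain $\xi(t)$ instead of $\xi(t-1)$. The change of index also leaves the expected net spending unchanged. Since $\operatorname{Var}(\underline a_1)\le\sigma^2$, Theorem 2 bounds all further expected net spending by $\sigma^2/(2\delta)$. By (6), the delay costs at most $Mn_0$. ∎

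**Remark 3** (Scope of Theorem 4). The theorem needs the shared noise and an exact fit to $p+1$ equations. We make no claim about the time needed to compute the fit. Its function class also differs from the wide ReLU networks of [1]. Theorems 1–3 use none of these assumptions.

### B. Corollaries on Fairness and Budget Constraints

Let $\mathrm{OPT}$ be the best expected reward per round of a stationary rule $x^*(z)$ with $\mathbb E[a_1(x^*(z_1))]\le0$. The regret of [1] is measured against $\tau\,\mathrm{OPT}$. By Lemma 1, Replay's regret is
$$\mathcal R(\tau)=\sum_{n\le\tau}\frac{n\,\mathrm{OPT}-\mathbb E[H_n]}n.\tag{10}$$

**Corollary 1** (Fairness Constraints). *For any feasible quotas, Replay has $\mathcal V(\tau)=0$, $\mathcal S(\tau)\le0$ and $\mathcal R(\tau)\le2\sqrt{MN\tau}$.*

*Proof.* Only the regret bound is left to prove. Apply $x^*$ to $n$ rounds, and let $\mu_j=\mathbb E[x_j^*]\ge b_j$. Since $\operatorname{Var}(x_j^*)\le\mu_j$, the expected total deficit is at most $\frac12\sum_j\sqrt{n\mu_j}\le\frac12\sqrt{MNn}$.

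If arm $j$ is in deficit, then some arm $i$ is in surplus. Choose rounds $t,t'$ with $x_{t,i}>0$ and $x_{t',j}<1$. If $x_{t',i}>0$, move mass from $i$ to $j$ in round $t'$.

Otherwise, at least $M$ arms other than $i,j$ have positive mass in round $t'$, and at most $M-1$ arms other than $i$ have mass $1$ in round $t$. So some arm $k\ne i,j$ has $x_{t',k}>0$ and $x_{t,k}<1$. Move mass from $i$ to $k$ in round $t$, and from $k$ to $j$ in round $t'$.

Either move loses at most $2$ in reward per unit of deficit removed. Hence, among the maximizers of reward minus twice the deficit, one with least deficit has deficit zero. This gives $n\,\mathrm{OPT}-\mathbb E[H_n]\le\sqrt{MNn}$, and (10) finishes the proof. ∎

The corresponding term in [1, Corollary 1] is $\widetilde O(MN^{3/2}\sqrt T/\delta)$, where necessarily $\delta\le M/N$.

**Corollary 2** (Budget Constraints). *The policy in part 2 of Theorem 4 has $\mathcal R(\tau)\le4M\sigma\sqrt\tau/\delta+Mn_0$.*

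*Proof.* On $n$ rounds, $x^*$ overspends by an amount $\Delta\ge0$ with $\mathbb E[\Delta]\le\sigma\sqrt n/2$. If $\sum_{t\le n}\underline a_t\le-n\delta/2$, mix in the cheapest selections with weight $\Delta/(\Delta+n\delta/2)$. This restores feasibility and loses at most $2M\Delta/\delta$.

By Markov's inequality, the opposite event has probability at most $\sigma/(\delta\sqrt n)$, and on it the loss is at most $Mn$. Thus $n\,\mathrm{OPT}-\mathbb E[H_n]\le2M\sigma\sqrt n/\delta$. Apply (10) and add $Mn_0$ for the initial rounds. ∎

The size of the network enters this bound only through the constant term.

## VI. Worked Examples

**One Budget.** Let $N=2$ and $M=1$. One arm has no reward and no cost. The other costs $1$, and its reward $r_t$ is uniform on $[0,1]$. The budget is $1/2$ per round.

Order statistics give $\mathbb E[H_n]=3n/8-1/8$ for odd $n$, and $\mathbb E[H_n]=3n/8-n/(8n+8)$ for even $n$. So Replay's expected total reward is $1/4$, $7/12$ and $11/12$ after one, two and three rounds.

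As a direct check, the two-round prophet earns $\frac12\max\{r_1,r_2\}+\frac12r_2$, whose mean is $7/12$. In general, both earn $3\tau/8-\frac18\ln\tau+O(1)$.

**Two Budgets That Are Not Substitutable.** The constant in Theorem 3 is very small, but a gap can already appear after two rounds. Let $M=1$, with three arms called *idle*, *save* and *spend*. Their rewards are $0$, $-1$ and $2$, before rescaling to $[0,1]$. In a round of the first kind, *save* stores a unit of resource 1 and *spend* uses a unit of resource 2. In a round of the second kind, the resources are swapped. The budgets are zero.

Under the fair mixture, the prophet gains $1$ whenever the two rounds differ, so $\mathbb E[A_2]=1/2$.

A feasible policy that matches the prophet under both point masses must idle until it has seen both kinds. Let $\alpha,\beta$ be its probabilities of saving and spending in round 2 after one order of the kinds, and $\alpha',\beta'$ after the other. Constraint (1) gives $\beta'\le\alpha$ and $\beta\le\alpha'$. Its expected reward is therefore
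$$\tfrac14(2\beta+2\beta'-\alpha-\alpha')\le\tfrac14(\alpha+\beta)\le\tfrac14.$$

## VII. Conclusion & Future Work

Imposing anytime constraints in expectation fully compensates an agent for knowing neither the future nor the distribution, exactly when the constraints are substitutable. For one budget the two advantages are equal at every horizon. For every other cost matrix, a worst-case gap of order $\sqrt T$ remains.

Two questions are left open. Our lower bound compares the agent with the prophet at several horizons, and we do not know the characterization when only one known horizon counts. We also do not know how much of Theorem 4 survives for ReLU networks, where the dimension count fails.
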